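# Unbiased Gradients of the Multi-Points Expected Improvement with Bounded Relative Error at Every Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximization of the multi-points expected improvement (*q*-EI), the inner problem of parallel Bayesian global optimization. Wang, Clark, Liu and Frazier showed that infinitesimal perturbation analysis (IPA) gives an unbiased estimator of its gradient at nondegenerate batches. We construct an estimator, computable in polynomial time, that is unbiased wherever the gradient exists and whose $L^4$ norm, in every direction, is at most an absolute constant times the $L^1$ norm of the IPA estimator. For differentiable kernels its variance is bounded uniformly over all batches and batch sizes, and the noise at each point shrinks with the probability that this point is the best. We use it in an ascent method that reaches stationarity $\varepsilon$, measured relative to the current *q*-EI, in $O((1+\Lambda)/\varepsilon)$ iterations, where $\Lambda$ is the logarithm of the ratio of the optimal to the initial value. With growing sample sizes the method converges almost surely to stationary batches of distinct points, with no separation constraint.

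## 1 Introduction

Parallel Bayesian global optimization chooses $q$ points at a time at which to evaluate an expensive function. The one-step optimal choice maximizes the *q*-EI of Ginsbourger et al. (2008). Wang et al. (2016) made this maximization practical by differentiating a Monte Carlo sample through the Cholesky factor of the posterior covariance. Their main theorem states that this IPA estimator is unbiased when the mean and the factor are continuously differentiable and the factor, with a zero row added, has no repeated rows. They deduce convergence of stochastic gradient ascent, without a rate, when all points are constrained to lie at least $r>0$ apart.

Unbiasedness leaves the size of the noise open, and the noise can be large for two reasons. The Cholesky factor is unstable when points approach one another. Also, the estimator vanishes unless the sample improves on the best observation, which can be exponentially unlikely. Where improvement is unlikely the gradient is tiny, so an additive guarantee such as $|\nabla q\text{-EI}|\le\varepsilon$ carries no information.

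**Contributions.** Our main result, Theorem 1, removes both sources of noise and keeps exact unbiasedness. It covers every case of the theorem of Wang et al., as well as degenerate batches, and adds moment bounds with absolute constants. By contrast, we show that the variance of the Cholesky estimator can grow as fast as $r^{-2(q-1)}$.

We then prove that gradient noise of this relative size costs only a small fraction of the *current* *q*-EI. This gives a finite-time guarantee of relative stationarity, with absolute constants (Theorem 2), and almost sure convergence with $r=0$ (Theorem 3).

These are complexity results. The polynomial cost of our sampler has high degree, and we report no experiments.

**Related work.** Wu and Frazier (2016), Wilson et al. (2018) and Daulton et al. (2020) extended IPA to other acquisition functions. Balandat et al. (2020) analyzed sample average approximation. Ament et al. (2023) documented the vanishing of *q*-EI gradients and addressed it by smoothing, which changes the objective. General results on stochastic gradients give Clarke stationarity (Davis et al., 2020), which batches with repeated points can satisfy, or additive bounds (Ghadimi et al., 2016). We know of no earlier uniform relative-error bound for an unbiased *q*-EI gradient, and of no finite-time relative guarantee for its maximization by gradient ascent.

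Several of our ingredients are known. Differentiating the process itself, with the winning event held fixed, underlies the proxy gradient of Marmin et al. (2016), and Crovini et al. (2022) sample the process jointly with its gradient. Botev (2017) and Gessner et al. (2020) give practical rare-event estimators for Gaussian integrals over polyhedra, the latter including derivatives. Such integrals can be approximated in polynomial time (Cousins and Vempala, 2014; Kook and Vempala, 2024). We need exact unbiasedness together with higher moments. We obtain both by combining annealed importance sampling (Neal, 2001), rounding at an analytic center (Nesterov and Nemirovskii, 1994), and a moment recursion of the kind used for sequential Monte Carlo (Schweizer, 2012). Freezing the winning events to bound the objective from below is the idea of Lloyd (1982). Our shrinking redraw threshold resembles expanding truncations (Chen, 2002).

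**Outline.** Section 2 states the problem and Section 3 the algorithm. Section 4 gives the theorems, and Section 5 compares them with the behavior of the Cholesky estimator. Proofs are in the Appendix.

## 2 Problem formulation and background

### 2.1 Gaussian process model

We minimize $f$ over a compact set $\mathbb A\subset\mathbb R^d$. The prior is a Gaussian process on an open set containing $\mathbb A$. We have $n\ge1$ noise-free observations, the smallest being $f_n^*$. From now on $f$ has its posterior law, and $Y(x)=f_n^*-f(x)$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_s$ for the $L^s$ norm. The letters $C,c$ denote positive absolute constants that may change between occurrences. Two assumptions are used where stated.

- **(S)** The map $x\mapsto Y(x)\in L^2$ is continuously differentiable.
- **(P)** The prior kernel is strictly positive definite.

Assumption (S) holds for a $C^1$ prior mean and a $C^2$ kernel. By compactness it provides a continuous, strictly increasing $\omega$, with $\omega(s)=o(s)$ as $s\to0$, such that
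$$\|Y(x')-Y(x)-\langle\nabla Y(x),x'-x\rangle\|_2\le\omega(|x'-x|),\qquad x,x'\in\mathbb A. \tag{1}$$
For a $C^2$ mean and a $C^4$ kernel on $\mathbb R^d$, such as the squared exponential or Matérn-5/2 kernel, one can take $\omega(s)=Ls^2/2$.

### 2.2 Multi-points expected improvement (*q*-EI)

The *q*-EI of a batch $X=(x_1,\dots,x_q)$ is
$$F(X)=\mathbb E\max\{0,Y(x_1),\dots,Y(x_q)\}.$$
We maximize it over all of $\mathbb A^q$ and call the maximum $F^*$. Let $H_0$ be the set of batches whose points differ from one another and from the evaluated points. Under (P), the posterior covariance matrix of a batch in $H_0$ is nonsingular.

## 3 Algorithm

### 3.1 Notation

A *representation* at $X$ is a jointly Gaussian family $Y_i(X')$, for $1\le i\le q$ and $X'$ near $X$, with two properties. First, $(Y_i(X'))_i$ has the law of $(Y(x_i'))_i$. Second, there are random vectors $\nabla Y_i\in\mathbb R^{qd}$ with
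$$\|Y_i(X+U)-Y_i(X)-\langle\nabla Y_i,U\rangle\|_2=o(|U|).$$
We abbreviate $Y_i=Y_i(X)$ and set $Y_0=0$, $\nabla Y_0=0$. There are two main examples.

- The *Cholesky representation* of Wang et al. is $\mathbf m(X')+\mathbf C(X')Z$, with $Z$ standard normal and $\mathbf C$ triangular. It applies whenever $\mathbf m$ and $\mathbf C$ are differentiable at $X$.
- The *process representation* is $Y_i(X')=Y(x_i')$. Under (S) it applies at every batch. Here $\nabla Y_i$ is supported on the $i$th block, and we identify it with $\nabla Y(x_i)\in\mathbb R^d$.

Let $I$ be the least index attaining $\max_{0\le i\le q}Y_i$, and let $1_i$ be the indicator of $\{I=i\}$. The IPA estimator of a representation is $\nabla Y_I$. Define
$$p_i=\mathbb P(I=i),\qquad \gamma_i=\mathbb E[1_i\nabla Y_i],\qquad a_i(U)=\mathbb E\big[1_i|\langle\nabla Y_i,U\rangle|\big].$$
We measure errors relative to $a_i$, since $\gamma_i$ can vanish by cancellation.

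Finally, put $\psi(p)=p\sqrt{2+4\log(1/p)}$ on $(0,1]$, with $\psi(0)=0$ and $\psi(p)=\psi(1)$ for $p>1$. Then $\psi$ is nondecreasing and $\psi(p)/p$ is nonincreasing.

### 3.2 Constructing the gradient estimator

Write $(Y_1,\dots,Y_q)$ as an affine function of a standard normal $Z\in\mathbb R^q$ that is jointly Gaussian with the representation. If the covariance is singular, adjoin independent coordinates to $Z$.

Fix $i\ge1$. If $Y_i-Y_j$ is constant, the comparison of $i$ with $j$ has a deterministic outcome. Otherwise ties have probability zero. So, up to a null set, $\{I=i\}$ is empty or equals $\{Z\in K\}$ for a nonempty polyhedron
$$K=\{z:s_j(z)>0,\ 1\le j\le J\},\qquad J\le q,\quad s_j\text{ affine}.$$

For $z^*\in K$ put
$$b_j=\frac{\nabla s_j}{s_j(z^*)},\qquad b_0=z^*-\sum_{j\ge1}b_j,\qquad \mathbf H=\mathrm{Id}+\sum_{j\ge1}b_jb_j^\top .$$
Call $z^*$ a *center* if $b_0^\top\mathbf H^{-1}b_0\le1/4$. This says that the Newton decrement of the convex function $|z|^2/2-\sum_j\log s_j(z)$ is at most $1/2$. Deciding emptiness and finding a center are standard interior-point tasks, polynomial in the bit length of the data (Nesterov and Nemirovskii, 1994). They are done once for each $i$ and shared by all samples at that batch.

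**Proposition 1.** *Given a center of $K$, one can generate a weight $W\ge0$ and a point $\tilde Z$ such that, for every measurable $\varphi\ge0$,*
$$\mathbb E[W\varphi(\tilde Z)]=\mathbb E[1_K(Z)\varphi(Z)],\qquad \mathbb EW^7\le C\,\mathbb P(Z\in K)^7.$$
*The number of real arithmetic operations, elementary function evaluations and uniform or normal draws is bounded by a polynomial in $q$ alone.*

Let $(W_i,\tilde Z_i)$ be this pair for index $i$. Draw $\xi_i$ from the Gaussian conditional law of $\nabla Y_i$ given $Z=\tilde Z_i$. Our estimator is
$$g_i=W_i\xi_i,\qquad g=\sum_{i=1}^qg_i,$$
with $W_i=0$ and $g_i=0$ when $p_i=0$. By construction,
$$\mathbb E[W_i\varphi(\xi_i)]=\mathbb E[1_i\varphi(\nabla Y_i)]. \tag{2}$$
Given the centers and the means and covariances of the $Y_i$ and $\nabla Y_i$, a sample of $g$ has cost polynomial in $q$ and $d$.

### 3.3 Optimization of *q*-EI

Assume (S) and (P), and use the process representation.

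**Algorithm 1.** The inputs are $X_0\in H_0$, sample sizes $M_t$, a function $\omega$ as in (1), and a nonatomic probability measure $\nu$ on $\mathbb A$. Set $\rho=1/4$. Obtain $X_{t+1}$ from $X_t$ as follows.

1. For each $i$, average $M_t$ independent copies of $(W_i,g_i)$ to get $(\hat p_i,G_i)$.
2. Move each $x_i$ to $x_i+u_i$, where $u_i$ is a measurably chosen maximizer of
$$\langle G_i,u\rangle-4\psi(\hat p_i)\,\omega(|u|)\qquad\text{over }u\in\mathbb A-x_i .$$
3. Redraw from $\nu$ every point that equals an evaluated point or an earlier point of the batch.
4. With $Y(x_0):=0$, check whether some $i\ge1$ and $j\in\{0,\dots,q\}\setminus\{i\}$ satisfy
$$\mathbb E(Y(x_i)-Y(x_j))^+\le\rho\max_l\mathbb EY(x_l)^+.$$
If so, redraw one such $x_i$ from $\nu$ and halve $\rho$.

For $\omega(s)=Ls^2/2$ and $\hat p_i>0$, Step 2 projects $x_i+G_i/(4L\psi(\hat p_i))$ onto $\mathbb A$. The expectations in Step 4 are one-dimensional and have closed forms. Almost surely every $X_t$ lies in $H_0$, so all $p_i$ and $F(X_t)$ are positive.

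### 3.4 Asynchronous parallel optimization

If some points are still being evaluated, we include them in $X$ and use only the blocks of $g$ that belong to the free points. Theorem 1 controls each $g_i$ separately. A free point therefore keeps its relative accuracy even when it almost never beats the pending ones.

## 4 Theoretical analysis

### 4.1 Unbiasedness and relative error of the gradient estimator

**Theorem 1.** *Fix any batch $X$ and any representation at $X$.*

*(a) We have $\mathbb Eg_i=\gamma_i$ and $F(X+U)\ge F(X)+\langle\mathbb Eg,U\rangle-o(|U|)$. The function $F$ is differentiable at $X$ if and only if, almost surely, all indices attaining $\max_{0\le i\le q}Y_i$ have the same $\nabla Y_i$. In that case*
$$\mathbb Eg=\nabla F(X).$$
*The condition holds whenever no two of $Y_0,\dots,Y_q$ are almost surely equal.*

*(b) For every $i$ and $U$,*
$$\|\langle g_i,U\rangle\|_4\le Ca_i(U),\qquad \|\langle g,U\rangle\|_4\le C\,\|\langle\nabla Y_I,U\rangle\|_1 .$$

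*(c) Under (S), in the process representation,*
$$\mathbb E|g_i|^2\le C\psi(p_i)^2\,\mathbb E|\nabla f(x_i)|^2,\qquad \mathbb E|g|^2\le C\max_i\mathbb E|\nabla f(x_i)|^2 .$$

Under the hypotheses of Theorem 1 of Wang et al., parts (a) and (b) apply to the Cholesky representation, and the condition in (a) holds. Part (a) uses the standard argument for directional derivatives of an expected maximum. The substance is in (b) and (c), whose constants do not depend on $q$, $d$, the spacing of the points or the probabilities $p_i$.

The factor $\psi(p_i)^2$ is optimal up to a constant among all unbiased estimators. Take $q=d=1$ and $Y(x)=xZ-z$ near $x=1$, with $z\ge0$. Then $\mathbb E|\nabla f|^2=1$, and $F'(1)$ is the standard normal density at $z$, which is at least $c\psi(p_1)$.

### 4.2 Convergence analysis

In the setting of Section 3.3, $\gamma_i=\nabla_{x_i}F$ on $H_0$. We measure stationarity by
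$$\Gamma(X)=\sum_{i=1}^q\Gamma_i(X),\qquad \Gamma_i(X)=\max_{u\in\mathbb A-x_i}\big\{\langle\gamma_i,u\rangle-16\psi(p_i)\omega(|u|)\big\}\ge0 .$$
If $\Gamma(X)=0$, then $F(X')\le F(X)+o(|X'-X|)$ for $X'\in\mathbb A^q$, so $X$ is first-order stationary. When $\omega(s)=Ls^2/2$ and the domain constraint is inactive, $\Gamma\le\varepsilon F$ reads
$$\sum_{i=1}^q\frac{|\nabla_{x_i}F(X)|^2}{\psi(p_i)}\le32L\,\varepsilon\,F(X).$$
Both sides scale with the winning probabilities, up to logarithms. A batch does not pass this test merely because improvement is rare.

**Theorem 2.** *Assume (S) and (P). Run Algorithm 1 with $M_t=M$, and put $\Lambda=\log(F^*/F(X_0))$. For every $T\ge1$ and $\delta\in(0,1/2)$, with probability at least $1-\delta-CTd^2/M^2$,*
$$\frac1T\sum_{t<T}\min\Big\{1,\frac{\Gamma(X_t)}{F(X_t)}\Big\}\le C\left(\frac{\Lambda+\log(1/\delta)}{T}+\sqrt{\frac dM}\right).$$

In particular, let $\varepsilon\in(0,1)$, $T\ge C(\Lambda+\log(1/\delta))/\varepsilon$ and $M\ge Cd(\varepsilon^{-2}+\sqrt{T/\delta})$. Then, with probability at least $1-2\delta$, at least half of the iterates satisfy $\Gamma\le\varepsilon F$. The batch size, the kernel and the data enter these requirements only through $\Lambda$.

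**Theorem 3.** *Assume (S), (P) and $\sum_tM_t^{-1/2}<\infty$. Almost surely, Algorithm 1 makes finitely many redraws, $F(X_t)$ converges to a positive limit, and the limit points of $(X_t)$ form a compact connected subset of $H_0$ on which $\Gamma=0$.*

Thus $F$ is differentiable at every limit point, and each is stationary for the original problem on $\mathbb A^q$. Unlike Theorem 2 of Wang et al., this needs no separation constraint and no smooth description of $\mathbb A$. It does need (S), a known $\omega$ and growing sample sizes.

## 5 Comparison with the Cholesky estimator

The restriction $r>0$ in Wang et al. reflects a real instability of their estimator.

**Proposition 2.** *Let $d=2$ and $q\ge2$. Take prior mean zero, kernel $e^{-|x-x'|^2/2}$ and the single observation $f(0)=0$. Put $x_j=(jr,0)$ for $j<q$ and $x_q=(0,1)$. For small $r$, the Cholesky IPA estimator at this batch has total variance at least $c_q\,r^{-2(q-1)}$, where $c_q>0$ depends only on $q$.*

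At the same batches, Theorem 1(c) gives $\mathbb E|g|^2\le C$.

If only an absolute variance bound is wanted, the sampler is unnecessary. By Lemma 1 below, the inexpensive estimator $\nabla Y_I$ of the process representation has second moment at most $(2+4\log(q+1))\max_i\mathbb E|\nabla f(x_i)|^2$.

The sampler is needed for relative accuracy. Every IPA estimator vanishes on $\{I=0\}$, so its second moment is at least $|\nabla F|^2/(1-p_0)$. An ascent method using it waits at least $1/(1-p_0)$ samples on average for its first move. For example, suppose the posterior mean exceeds $f_n^*$ at each point of $X_0$, and multiply the prior kernel by $z^{-2}$. As $z\to\infty$ this wait is $e^{\Omega(z^2)}$, whereas $\Lambda=O(z^2)$.

## 6 Conclusions

The gradient of the *q*-EI can be estimated without bias and with bounded relative error, however close the points are and however unlikely an improvement is. This gives an ascent method whose iteration count is logarithmic in the initial suboptimality ratio and which needs no separation constraint. The guarantees concern stationarity rather than global optimality. The analysis uses the sampler only through Proposition 1, so any faster sampler with the same two properties can replace it.

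## Appendix: proofs

We write $\pi(\varphi)=\int\varphi\,d\pi$ and use three published facts.

- **(F1)** A Gaussian law conditioned on a convex set is log-concave, and so are its linear images. A real random variable $\zeta$ with a log-concave law satisfies $\|\zeta\|_8\le C\|\zeta\|_1$ (Borell, 1974).
- **(F2)** If $\pi$ has a log-concave probability density and $E_1,E_2,E_3$ is a measurable partition of the space, then $\pi(E_3)\ge c\,\mathrm{dist}(E_1,E_2)\,\pi(E_1)\pi(E_2)/\pi(|y|)$ (Kannan et al., 1995; Lovász and Vempala, 2007).
- **(F3)** Let $P$ be a lazy $\pi$-reversible kernel with $\int_EP(y,E^c)\,d\pi\ge\phi\min\{\pi(E),\pi(E^c)\}$ for all measurable $E$. Then $P$ contracts mean-zero functions in $L^2(\pi)$ by the factor $1-\phi^2/2$ (Lovász and Simonovits, 1993).

### Proof of Proposition 1

*Step 1: rounding.* Choose $Q$ with $Q^\top\mathbf HQ=\mathrm{Id}$. For $y\in\mathbb R^q$ put $v=Qy$ and $t_j=\langle b_j,v\rangle$ for $1\le j\le J$. Then
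$$|y|^2=|v|^2+\sum_jt_j^2,\qquad|\langle b_0,v\rangle|\le|y|/2 .$$
Since $s_j(z^*+v)=s_j(z^*)(1+t_j)$, the point $z^*+v$ lies in $K$ exactly when $y$ lies in $K'=\{y:t_j>-1\text{ for all }j\}$. Define
$$\Phi(y)=\tfrac12|z^*+v|^2-\tfrac12|z^*|^2=\tfrac12|v|^2+\sum_jt_j+\langle b_0,v\rangle .$$
With $c_*=(2\pi)^{-q/2}e^{-|z^*|^2/2}|\det Q|$,
$$\mathbb E[1_K(Z)\varphi(Z)]=c_*\int_{K'}\varphi(z^*+Qy)\,e^{-\Phi(y)}\,dy. \tag{3}$$
The open unit ball $B$ lies in $K'$, and $\Phi\le1+\sqrt q\le2q$ on $B$. Hence $\mathcal Z:=\int_{K'}e^{-\Phi}\ge e^{-2q}\mathrm{vol}(B)$.

*Step 2: a Lipschitz potential.* Set $R=40q^2$, $\kappa=2+qR$ and $\lambda=2\kappa q$. Let $\chi(s)=s^2/2$ for $s\le R$ and $\chi(s)=Rs-R^2/2$ for $s>R$. Define
$$V(y)=\chi(|v|)+\sum_j\big[t_j+\kappa(-1-t_j)^+\big]+\langle b_0,v\rangle,\qquad V_0(y)=\tfrac12|y|-3q .$$
The function $V$ is convex and $\lambda$-Lipschitz, with $V(0)=0$ and $V\le\Phi$ on $K'$. Let $\tau(y)=\max_j(-1-t_j)^+$, taken to be zero if $J=0$. From $\chi(s)\ge s-\frac12$ and $t+2(-1-t)^+\ge|t|-2$ we get
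$$V\ge V_0+qR\,\tau. \tag{4}$$
We claim that
$$\int e^{-V}\le(1+e^4)\mathcal Z. \tag{5}$$

Where $|y|>R$ or $\tau\ge1/q$, (4) gives $V\ge|y|/4+R/4-3q$. Now $\int e^{-|y|/4}dy=4^qq!\,\mathrm{vol}(B)$ and $e^{5q}4^qq!\le e^{R/4}$. So this region contributes at most $\mathcal Z$.

Elsewhere, $y'=y/(1+1/q)$ lies in $K'$ and $V(y)\ge\Phi(y)$. By convexity and $\Phi(0)=0$,
$$\Phi(y)\ge(1+1/q)\Phi(y')\ge\Phi(y')-3,$$
where we used $\Phi(y')\ge V(y')\ge-3q$. This region contributes at most $e^3(1+1/q)^q\mathcal Z\le e^4\mathcal Z$, which proves (5).

*Step 3: the annealing path.* Put $\Delta=V-V_0$, so that $0\le\Delta\le\lambda|y|+3q$. Let $D=6q\lambda$ and $N=49D^2$. For $0\le l\le N$, let $\pi_l$ have density proportional to $e^{-V_0-l\Delta/N}$.

Under $\pi_0$ the direction of $y$ is uniform and $|y|$ has a Gamma law with shape $q$ and scale $2$. So $\pi_0$ can be sampled exactly, and $\pi_0(\Delta^2)\le D^2$. Reweighting by a decreasing function of $\Delta$ cannot increase this moment, so $\pi_l(\Delta^2)\le D^2$ for all $l$.

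Let $h_l=d\pi_l/d\pi_{l-1}$ and $m=\pi_{l-1}(\Delta)\le D$. Jensen's inequality gives $h_l\le e^{(m-\Delta)/N}$. Therefore
$$h_l\le2,\qquad\pi_{l-1}(h_l^7)\le e^{7m/N}\Big(1-\frac{7m}N+\frac{49D^2}{2N^2}\Big)\le e^{1/(2N)}\le1+\frac1N. \tag{6}$$

*Step 4: mixing.* The potential $V_0+l\Delta/N$ is convex and $\lambda$-Lipschitz. It is at least $V_0$ everywhere and at most $2q$ on $B$. Hence $\pi_l(e^{|y|/4})\le e^{5q}4^qq!\le e^{R/4}$, and so $\pi_l(|y|)\le R$.

Let $P$ be the lazy Metropolis kernel for $\pi_l$ whose proposal is uniform on the ball of radius $1/\lambda$ about the current point. Every proposal is accepted with probability at least $1/e$. If $|y-y'|\le1/(q\lambda)$, the two proposal balls share at least a fraction $(1-\frac1{2q})^q\ge\frac12$ of their volume. So $P(y,\cdot)$ and $P(y',\cdot)$ have a common part of mass at least $1/(4e)$.

Given a measurable set $E$, let
$$E_1=\{y\in E:P(y,E^c)<\tfrac1{8e}\},\qquad E_2=\{y\notin E:P(y,E)<\tfrac1{8e}\},$$
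and let $E_3$ be the rest of the space. Then $\mathrm{dist}(E_1,E_2)\ge1/(q\lambda)$. It follows that
$$\pi_l(E_3)\ge\frac{c\,\pi_l(E)\pi_l(E^c)}{q\lambda R}.$$
This is immediate if $\pi_l(E_1)\le\pi_l(E)/2$ or $\pi_l(E_2)\le\pi_l(E^c)/2$, and otherwise it follows from (F2). By reversibility, $\int_EP(y,E^c)\,d\pi_l\ge\pi_l(E_3)/(16e)$.

Let $P_l$ consist of $\lceil C(q\lambda R)^2\log N\rceil$ steps of $P$. By (F3), $P_l$ contracts mean-zero functions in $L^2(\pi_l)$ by the factor $4^{-7}/N$.

*Step 5: the sampler.* Draw $y_0\sim\pi_0$ and $y_l\sim P_l(y_{l-1},\cdot)$ for $1\le l\le N$. Output $\tilde Z=z^*+Qy_N$ and
$$W=c_*\Big(\int e^{-V_0}\Big)\exp\Big(-\frac1N\sum_{l=1}^N\Delta(y_{l-1})\Big)\,1_{K'}(y_N)\,e^{V(y_N)-\Phi(y_N)} .$$
Here $\int e^{-V_0}=e^{3q}2^qq!\,\mathrm{vol}(B)$ is explicit, and the cost is polynomial in $q$.

Put $w=\prod_lh_l(y_{l-1})$. The normalizing constants telescope, so
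$$W=c_*\Big(\int e^{-V}\Big)\,w\,1_{K'}(y_N)\,e^{V(y_N)-\Phi(y_N)}.$$
Since $P_l$ preserves $\pi_l$, induction gives $\mathbb E[w\,\varphi(y_N)]=\pi_N(\varphi)$. With (3), this proves the identity in the proposition. By (3) and (5), $W\le(1+e^4)\,\mathbb P(Z\in K)\,w$. It remains to bound $\mathbb Ew^7$.

Let $\sigma_l$ be the density, with respect to $\pi_l$, of the measure $E\mapsto\mathbb E[1_E(y_l)\prod_{j\le l}h_j(y_{j-1})^7]$. Then $\sigma_0=1$ and, by reversibility, $\sigma_l=P_l(h_l^6\sigma_{l-1})$. Put $\alpha_l=\pi_l(\sigma_l)$ and $\beta_l=\|\sigma_l-\alpha_l\|_{L^2(\pi_l)}$. By (6) and Step 4,
$$\alpha_l=\pi_{l-1}(h_l^7\sigma_{l-1})\le\Big(1+\frac1N\Big)\alpha_{l-1}+2^7\beta_{l-1},\qquad\beta_l\le\frac{4^{-7}}N\,2^7(\alpha_{l-1}+\beta_{l-1}).$$
Thus $\alpha_l+2^7\beta_l\le(1+2/N)(\alpha_{l-1}+2^7\beta_{l-1})$, and $\mathbb Ew^7=\alpha_N\le e^2$. ∎

### Proof of Theorem 1

**Lemma 1.** *If $\xi$ is a Gaussian vector, not necessarily centered, and $E$ is an event of probability $p>0$, then $\mathbb E[|\xi|^2\mid E]\le(2+4\log(1/p))\,\mathbb E|\xi|^2$. In particular $\mathbb E[1_E|\xi|]\le\psi(p)\|\xi\|_2$.*

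*Proof.* Normalize $\mathbb E|\xi|^2=1$. Rotate so that the coordinates are independent, with means $m_j$ and variances $v_j\le1$. Then
$$\mathbb Ee^{|\xi|^2/4}=\prod_j(1-v_j/2)^{-1/2}e^{m_j^2/(4-2v_j)}\le\prod_je^{(v_j+m_j^2)/2}=e^{1/2}.$$
Jensen's inequality gives $\exp(\mathbb E[|\xi|^2\mid E]/4)\le e^{1/2}/p$. ∎

*Part (a).* By (2), $\mathbb Eg_i=\gamma_i$, so $\mathbb Eg=\mathbb E\nabla Y_I$. Since the maximum is Lipschitz, $F(X+U)=\tilde F(U)+o(|U|)$, where
$$\tilde F(U)=\mathbb E\max_{0\le i\le q}\big(Y_i+\langle\nabla Y_i,U\rangle\big)\ge F(X)+\langle\mathbb E\nabla Y_I,U\rangle .$$
The function $\tilde F$ is convex. By dominated convergence, its derivative at $0$ in direction $U$ is $\mathbb E\max_{i\in\mathcal M}\langle\nabla Y_i,U\rangle$, where $\mathcal M$ is the set of maximizing indices.

A finite convex function is differentiable at a point exactly when its derivatives in directions $U$ and $-U$ sum to zero for every $U$. Here that means that the $\nabla Y_i$, $i\in\mathcal M$, agree almost surely. The gradient is then $\mathbb E\nabla Y_I$. Finally, a Gaussian variable that is not almost surely zero is almost surely nonzero. So $\mathcal M$ is almost surely a singleton if no two $Y_i$ are almost surely equal.

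*Part (b).* Assume $p_i>0$, since otherwise $g_i=0$. By (2) and (F1),
$$\mathbb E[W_i\langle\xi_i,U\rangle^8]=p_i\,\mathbb E[\langle\nabla Y_i,U\rangle^8\mid I=i]\le C\,a_i(U)^8/p_i^7 .$$
The Cauchy–Schwarz inequality and Proposition 1 give
$$\mathbb E\langle g_i,U\rangle^4\le\big(\mathbb E[W_i\langle\xi_i,U\rangle^8]\big)^{1/2}\big(\mathbb EW_i^7\big)^{1/2}\le Ca_i(U)^4 .$$
The bound for $g$ follows from Minkowski's inequality and $\sum_ia_i(U)=\|\langle\nabla Y_I,U\rangle\|_1$.

*Part (c).* Lemma 1 gives $a_i(u)\le\psi(p_i)\|\langle\nabla f(x_i),u\rangle\|_2$. Apply (b) to each coordinate direction and sum the squares to get the first bound. The $g_i$ occupy different blocks, and
$$\sum_i\psi(p_i)^2\le\max_{0<p\le1}p\,(2+4\log(1/p))<3 .$$
This gives the second bound. ∎

### Proofs of Theorems 2 and 3

Fix $X\in H_0$ and a sample size $M$. Let $\theta_i$ be the least $\theta\ge0$ such that
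$$|\hat p_i-p_i|\le\theta p_i\quad\text{and}\quad|\langle G_i-\gamma_i,u\rangle|\le\theta a_i(u)\ \text{ for all }u\in\mathbb R^d .$$

**Lemma 2.** *(i) $\|\theta_i\|_4\le C\sqrt{d/M}$.*

*(ii) If $u$ is deterministic and $\langle\gamma_i,u\rangle\ge0$, then $\mathbb P(\langle G_i,u\rangle\ge\frac12\langle\gamma_i,u\rangle)\ge c$.*

*Proof.* Expanding the fourth power shows that the average $\bar\zeta$ of $M$ independent copies of a centered vector $\zeta$ satisfies
$$\mathbb E|\bar\zeta|^4\le3M^{-2}\,\mathbb E|\zeta|^4. \tag{7}$$
By (2), $a_i(u)=\|\langle g_i,u\rangle\|_1$. By Theorem 1(b), the $L^2$ and $L^4$ norms of $\langle g_i,u\rangle$ therefore lie between $a_i(u)$ and $Ca_i(u)$.

(i) Let $\Xi=\mathbb E[g_ig_i^\top]$. Work in its range, which contains $g_i$ almost surely. Each coordinate of $\Xi^{-1/2}g_i$ has $L^2$ norm $1$, hence $L^4$ norm at most $C$. So $\mathbb E|\Xi^{-1/2}g_i|^4\le Cd^2$. For all $u$,
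$$|\langle G_i-\gamma_i,u\rangle|\le|\Xi^{-1/2}(G_i-\gamma_i)|\,(u^\top\Xi u)^{1/2}\le C\,|\Xi^{-1/2}(G_i-\gamma_i)|\,a_i(u).$$
Now apply (7). The bound for $\hat p_i$ follows from (7), $\mathbb EW_i=p_i$ and $\|W_i\|_4\le Cp_i$.

(ii) Write $s=\langle\gamma_i,u\rangle$ and $a=a_i(u)$. The case $a=0$ is trivial. Otherwise put $\zeta=\langle G_i,u\rangle-s/2$. Then
$$\mathbb E\zeta^2=\frac{s^2}4+\frac{\mathrm{Var}\langle g_i,u\rangle}M\ge\max\Big\{\frac{s^2}4,\frac{a^2}{4M}\Big\}.$$
By (7), $\|\zeta\|_4\le s/2+Ca/\sqrt M\le C\|\zeta\|_2$. Hölder's inequality then gives $\|\zeta\|_1\ge c\|\zeta\|_2$. Since $\mathbb E\zeta\ge0$, we have $\mathbb E\zeta^+\ge\|\zeta\|_1/2$. Thus $\mathbb P(\zeta>0)\ge(\mathbb E\zeta^+)^2/\mathbb E\zeta^2\ge c$. ∎

The next lemma is the key to both theorems. In a direction where the gradient estimate is noisy, the posterior is also uncertain. The positive part in the *q*-EI rewards that uncertainty by enough to offset the error.

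Let $F_i=\mathbb E[1_iY(x_i)]$, so that $\sum_iF_i=F(X)$. Define
$$\Theta=\sum_i\min\{1,2\theta_i\}\frac{F_i}{F(X)},\qquad S=\frac16\sum_{i:\,\theta_i\le1/2}\langle G_i,u_i\rangle .$$

**Lemma 3.** *The batch $X'$ produced by Step 2 of Algorithm 1 satisfies*
$$F(X')\ge(1-\Theta)F(X)+S.$$
*If $\theta_i\le1/2$, then for all $u\in\mathbb A-x_i$,*
$$\langle G_i,u_i\rangle\ge2\psi(p_i)\omega(|u_i|),\qquad\langle G_i,u_i\rangle\ge\langle G_i,u\rangle-8\psi(p_i)\omega(|u|). \tag{8}$$

*Proof.* If $\theta_i\le1/2$, then $\psi(p_i)/2\le\psi(\hat p_i)\le2\psi(p_i)$. Comparing the maximizer $u_i$ with $0$ and with $u$ gives (8).

In the rest of the proof $u_i$ is held fixed and expectations are over $Y$. Put $F_i'=\mathbb E[1_iY(x_i+u_i)^+]$. The events $\{I=i\}$ are disjoint, so $F(X')\ge\sum_iF_i'$. When $\theta_i>1/2$ we use only $F_i'\ge0$.

Suppose $\theta=\theta_i\le1/2$. Write $s=\langle\gamma_i,u_i\rangle$, $a=a_i(u_i)$ and $b=\psi(p_i)\omega(|u_i|)$. Expand
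$$Y(x_i+u_i)=Y(x_i)+\zeta+\eta,\qquad\zeta=\langle\nabla Y(x_i),u_i\rangle .$$
By (1) and Lemma 1, $\mathbb E[1_i|\eta|]\le b$. On $\{I=i\}$ we have $Y(x_i)\ge0$. There, $Y(x_i+u_i)^+$ is at least both $Y(x_i)+\zeta-|\eta|$ and $\zeta^+-|\eta|$. Hence
$$F_i'\ge F_i+s-b,\qquad F_i'\ge\tfrac12(a+s)-b .$$
Combine these with weights $\frac{1-\theta}{1+\theta}$ and $\frac{2\theta}{1+\theta}$ to get
$$F_i'\ge(1-2\theta)F_i+\frac{s+\theta a}{1+\theta}-b .$$
By the definition of $\theta$ and by (8), $s+\theta a\ge\langle G_i,u_i\rangle\ge2b$. The last two terms therefore sum to at least $(\frac23-\frac12)\langle G_i,u_i\rangle$. Summing over $i$ finishes the proof. ∎

Write $\Theta_t,S_t$ for these quantities at iteration $t$, and $\mathbb E_t$ for expectation given the history up to $X_t$. Lemma 2(i) and convexity give
$$(\mathbb E_t\Theta_t^4)^{1/4}\le C\sqrt{d/M_t}. \tag{9}$$

Step 3 of the algorithm never decreases $F$, because the points it removes contribute nothing. In Step 4, deleting $x_i$ loses at most $\mathbb E(Y(x_i)-Y(x_j))^+$, which is at most $\rho$ times the current value of $F$. Let $\rho_t$ be the threshold used if Step 4 redraws at iteration $t$, and let $\rho_t=0$ otherwise. Then $\sum_t\rho_t\le1/2$, and
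$$F(X_{t+1})\ge(1-\rho_t)\big[(1-\Theta_t)F(X_t)+S_t\big]. \tag{10}$$

**Proof of Theorem 2.** We may assume that $M/d$ exceeds a large absolute constant, since otherwise the bound is trivial. Put $\zeta_t=\min\{1,S_t/F(X_t)\}$.

Let $u_i^*$ attain $\Gamma_i(X_t)$, so that $\langle\gamma_i,u_i^*\rangle\ge0$. Let $E_i$ be the event that $\theta_i\le1/2$ and $\langle G_i,u_i^*\rangle\ge\frac12\langle\gamma_i,u_i^*\rangle$. By Lemma 2 its conditional probability is at least $c$. On $E_i$, (8) gives $\langle G_i,u_i\rangle\ge\Gamma_i/2$. Hence $S_t\ge\frac1{12}\sum_i1_{E_i}\Gamma_i$. Since $\min\{1,sx\}\ge s\min\{1,x\}$ for $s\in[0,1]$ and $x\ge0$,
$$\mathbb E_t\zeta_t\ge c\min\{1,\Gamma(X_t)/F(X_t)\}. \tag{11}$$

By (9), with probability at least $1-CTd^2/M^2$ we have $\Theta_t\le1/2$ for all $t<T$. On this event, take logarithms in (10). Use $1-\Theta+x\ge(1-\Theta)(1+x)$ for $x\ge0$, and $\log(1-s)\ge-2s$ for $0\le s\le1/2$. This gives
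$$\Lambda\ge\log\frac{F(X_T)}{F(X_0)}\ge-1-2\sum_{t<T}\Theta_t+\frac12\sum_{t<T}\zeta_t. \tag{12}$$

Any random variable $\zeta\in[0,1]$ satisfies $\mathbb Ee^{-\zeta}\le e^{-\mathbb E\zeta/2}$ and $\mathbb Ee^{\zeta}\le e^{2\mathbb E\zeta}$. Apply Markov's inequality to the corresponding exponential supermartingales. With probability at least $1-\delta$,
$$\sum_{t<T}\mathbb E_t\zeta_t\le2\sum_{t<T}\zeta_t+2\log\frac2\delta,\qquad\sum_{t<T}\Theta_t\le2\sum_{t<T}\mathbb E_t\Theta_t+\log\frac2\delta .$$
Combining these with (9), (11) and (12) proves the theorem. ∎

**Proof of Theorem 3.** *Step 4 redraws finitely often.* For $X'\in\mathbb A^{q-1}$, let $F(X')$ be the expected improvement of these $q-1$ points. Consider the mean gain $\int[F(X',x)-F(X')]\,\nu(dx)$ from adding a random point. It is continuous in $X'$. It is positive, because by (P) the variable $Y(x)$ has positive conditional variance given the values at $X'$ for all but finitely many $x$. By compactness the mean gain is at least some $\delta_0>0$.

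Let $D_t\ge0$ be the gain from the point added in Step 4, and let $D_t=0$ if Step 4 does nothing. The argument for (10) gives
$$F(X_{t+1})\ge F(X_t)-F^*(\Theta_t+\rho_t)+S_t+D_t. \tag{13}$$
By (9), $\sum_t\mathbb E\Theta_t<\infty$. Summing (13) shows that $\sum_t\mathbb E(S_t+D_t)<\infty$. Each redraw in Step 4 has conditional mean gain at least $\delta_0$, so their expected number is finite. Moreover, almost surely $\sum_t\Theta_t<\infty$ and $S_t\to0$. By Lemma 2(i), also $\theta_i\to0$ almost surely for each $i$. Fix an outcome with all these properties.

*The values converge.* By (13), $F(X_t)+F^*\sum_{s<t}(\Theta_s+\rho_s)$ is nondecreasing and bounded, so $F(X_t)$ converges. The limit is positive by (10), because every $F(X_t)$ is positive and $\sum_t(\Theta_t+\rho_t)<\infty$.

*Limit points lie in $H_0$.* Eventually $\rho$ is constant and the inequality in Step 4 fails for every pair. Since $F(X)\le q\max_l\mathbb EY(x_l)^+$, the iterates then satisfy
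$$\mathbb E(Y(x_i)-Y(x_j))^+\ge\rho F(X_t)/q\qquad(i\ge1,\ j\ne i).$$
The left side is therefore positive at every limit point. Taking $j\ge1$ excludes repeated points. Taking $j=0$ excludes evaluated points, where $Y\le0$.

*Limit points are stationary.* On $H_0$ ties have probability zero, so (S) makes $p_i$ and $\gamma_i$ continuous there. The limit set is a compact subset of $H_0$, so the $p_i(X_t)$ are eventually bounded away from zero. From $S_t\to0$ and (8) we get $\langle G_i,u_i\rangle\to0$ and $u_i\to0$. In particular Step 3 eventually does nothing, and $X_{t+1}-X_t\to0$. The limit set is therefore connected.

Finally, $G_i-\gamma_i(X_t)\to0$, because $\theta_i\to0$ and $a_i(u)\le|u|\max_{x\in\mathbb A}\|\nabla Y(x)\|_2$. Fix $x'\in\mathbb A$. In the second inequality of (8), take $u=x'-x_i$ and pass to the limit along a subsequence converging to a limit point $X$. This gives
$$\langle\gamma_i(X),x'-x_i\rangle\le8\psi(p_i(X))\,\omega(|x'-x_i|).$$
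Hence $\Gamma(X)=0$. ∎

### Proof of Proposition 2

The posterior mean is zero and the posterior covariance is
$$k_1(x,x')=e^{-|x-x'|^2/2}-e^{-(|x|^2+|x'|^2)/2}.$$
Thus $k_1(x_q,(s,0))=0$ for every $s$. The last row of the Cholesky factor $\mathbf C$ is therefore $(0,\dots,0,\sqrt{1-e^{-1}})$; the sign convention for $\mathbf C$ does not affect the variance.

Let $\partial$ denote differentiation in the second coordinate of $x_{q-1}$. As this coordinate varies, $\mathbf C_{qj}$ stays zero for $j<q-1$, and
$$\mathbf C_{q,q-1}=\frac{k_1(x_q,x_{q-1})}{\mathbf C_{q-1,q-1}},\qquad\mathbf C_{qq}^2=1-e^{-1}-\mathbf C_{q,q-1}^2 .$$
At the given batch, $\partial\mathbf C_{qq}=0$ and
$$b:=\partial\mathbf C_{q,q-1}=\frac{e^{-(1+(q-1)^2r^2)/2}}{\mathbf C_{q-1,q-1}} .$$

The number $\mathbf C_{q-1,q-1}^2$ is the prior conditional variance of $f(x_{q-1})$ given $f(0),f(x_1),\dots,f(x_{q-2})$. It is at most the prior variance of the $(q-1)$th finite difference of $f$ with step $r$ along the first axis. That difference is an integral of the $(q-1)$th derivative over $[0,r]^{q-1}$, and this derivative has variance $(2q-3)!!$. So
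$$\mathbf C_{q-1,q-1}^2\le(2q-3)!!\;r^{2(q-1)}.$$

On $\{I=q\}$ the corresponding component of the estimator equals $bZ_{q-1}$. As $r\to0$, the variables $Y_1,\dots,Y_{q-1}$ tend to zero, so $\mathbb E[1_qZ_{q-1}^2]\to1/2$. The second moment is thus at least
$$\frac{1-o(1)}{2e\,(2q-3)!!}\;r^{-2(q-1)}.$$
The mean of the estimator is $\nabla F$, which is bounded by Theorem 1(c). The variance therefore has the claimed lower bound. ∎
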